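# The Zeroth-Order Complexity of Smooth Convex Minimization in Symmetric Norms, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many exact function values a randomized algorithm needs to minimize a convex function over the unit ball of a symmetric norm on $\mathbb R^d$, when the function is $L$-smooth in that norm. For accuracy $\varepsilon\le L$, the answer is
$$\min\big\{d^2,\ d+\sqrt{d\kappa L/\varepsilon}\big\},$$
where $\sqrt\kappa$ is the ratio of the $\ell_1$ radius of the ball to its $\ell_2$ radius. For the 1-norm, $\kappa=1$. This improves the known bound $d\sqrt{L/\varepsilon}$ by a factor of up to $\sqrt d$, and accuracy $L/d$ costs only $\widetilde O(d)$ evaluations. The matrix analogue holds for unitarily invariant norms, with a matching lower bound for small enough $\varepsilon$. The accelerated bounds come from one method, which only compares function values. It also applies to polytopes, and to smooth quasar-convex functions whose curvature is dominated by that of a smooth convex function. Only oracle calls are counted.

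**Keywords.** Zeroth-order optimization, acceleration, mirror descent, quasar-convexity, oracle complexity

**MSC codes.** 90C25, 90C26, 90C56

## 1. Introduction

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a known convex body, that is, a compact convex set with nonempty interior. We study the problem
$$f^*=\min_{x\in\mathcal X}f(x),$$
where $f$ is $L$-smooth on $\mathcal X$ for a given norm: $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. The algorithm sees exact values of $f$ and must return $\tilde x\in\mathcal X$ with $f(\tilde x)-f^*\le\varepsilon$. We ask how the number of evaluations depends on the geometry. Write $K=L/\varepsilon$, and take $\mathcal X$ to be the unit ball for now.

**Euclidean acceleration.** In the Euclidean norm, accelerated methods use $O(d\sqrt K)$ evaluations [1, 2]. Dorn et al. [2] proved the lower bound $\Omega(d\min\{d,\sqrt K\})$, and Protasov's method [3] attains $\widetilde O(d^2)$. Comparisons suffice up to logarithms [4]. In this geometry, losing the gradient costs a factor $d$.

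**The 1-norm prox setup.** Gorbunov et al. [5] reduced the factor $d$ to $\sqrt d$ when the minimizer is bounded in $\ell_1$. Gbaguidi and Hermant [6] extended this gain to the following class.

**Assumption 1.1.** For some $\tau\in(0,1]$ and some minimizer $x^*$ of $f$ on $\mathcal X$, we have $\langle\nabla f(x),x-x^*\rangle\ge\tau(f(x)-f^*)$ for all $x\in\mathcal X$.

Such functions are called quasar-convex. Convex functions satisfy the assumption with $\tau=1$. First-order acceleration for this class is studied in [7], and with constraints in [8].

**The challenge of constraints and non-Euclidean smoothness.** The results of [5, 6] concern unconstrained problems and use the *Euclidean* smoothness constant. That constant can be $d$ times larger than the $\ell_1$ constant, which cancels the gain. Under constraints, the gradient need not vanish at the solution, and neither does the variance of the usual estimators.

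For an $\ell_1$-smooth function on the $\ell_1$ ball, the best accelerated bound we know of is $\widetilde O(d\sqrt K)$. It is obtained by running Nesterov's method [9] on finite-difference gradients. This approach cannot be substantially improved, since deterministic first-order methods need $\widetilde\Omega(\sqrt K)$ gradients when $K\lesssim d^2$ [10]. The lower bound of [2] is only $\sqrt{dK}$ for $d\lesssim K\lesssim d^3$, and [2] leaves the gap for general norms open.

**Contributions.** We close this gap, up to logarithms, for every symmetric norm and every $\varepsilon\le L$ (Theorem 3.3). On the $\ell_1$ ball, the complexity is
$$\widetilde\Theta\big(\min\{d^2,\ d+\sqrt{dK}\}\big).$$
At $K=d$, a deterministic first-order method needs about $\sqrt d$ gradients. Our method uses no more evaluations than it takes to compute polylogarithmically many.

The upper bound follows from a general result (Theorem 3.1), which replaces strong convexity of the prox-function by a bound on a trace of its inverse Hessian. It also gives $\widetilde O(n^2+n^{3/2}\sqrt K)$ on the nuclear-norm ball of $n\times n$ matrices. On a polytope of unit diameter with $M$ vertices, it gives $\widetilde O(d+\sqrt{dK\log M})$.

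## 2. Zeroth-order acceleration with a log-concave prior

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\mathbb S$ for the Euclidean unit sphere. The diameter of $\mathcal X$ in $\|\cdot\|$ is $D$. The letters $c,C$ denote positive universal constants.

**Assumption 2.1.** The function $f$ is $L$-smooth on $\mathcal X$, and $F-f$ is convex for some convex $L$-smooth function $F$ on $\mathcal X$.

The algorithm does not know $F$. The second condition is automatic when $f$ is convex (take $F=f$) and when the norm is Euclidean (take $F=L|x|^2/2$). The assumption also holds for generalized linear losses $f(x)=\mathbb E\,\phi(\langle a,x\rangle,b)$ with $|\partial_1^2\phi|\le1$. For these, in the 1-norm, take $F(x)=\frac12\mathbb E\langle a,x\rangle^2$ and $L=\max_j\mathbb E a_j^2$.

**Definition 2.2.** A matrix $H\succeq0$ is *admissible* if $\langle Hx,x\rangle\le\|x\|^2$ for all $x$. A *prox-function with trace constant $\Theta$* is a $C^2$ function $h:\operatorname{int}\mathcal X\to[0,1]$ such that $\nabla^2h\succ0$ and
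$$\operatorname{tr}\big(H\,\nabla^2h(y)^{-1}\big)\le\Theta\qquad\text{for all admissible }H\text{ and all }y\in\operatorname{int}\mathcal X .$$

### 2.1. Our Method

Let $U$ be uniform on $\mathcal X$, and define
$$\Phi(\theta)=\log\mathbb E\,e^{\langle\theta,U\rangle-d\,h(U)},\qquad z(\theta)=\nabla\Phi(\theta),\qquad S(\theta)=\nabla^2\Phi(\theta)^{1/2}.$$
Thus $z(\theta)$ and $S(\theta)^2$ are the mean and covariance of the log-concave law $\mu_\theta$ on $\mathcal X$ with density proportional to $e^{\langle\theta,y\rangle-d\,h(y)}$.

By a theorem of Klartag [11], there is $1\le\psi\le C\sqrt{\log d}$ such that every log-concave law on $\mathbb R^d$ with covariance $\Sigma$ satisfies
$$\operatorname{Var}\phi\le\psi^2\|\Sigma\|_{\rm op}\,\mathbb E|\nabla\phi|^2\qquad\text{for all smooth }\phi.\tag{2.1}$$

Fix a known bound $\Delta\ge\varepsilon+LD^2+\max_{\mathcal X}f-f^*$. Set
$$\ell=\log\frac{30d\Delta}{\tau\varepsilon},\qquad W=d\ell,\qquad N=\Big\lceil34000\Big(d\ell\psi^2+\frac{d\ell^2+\sqrt{\ell dL\Theta/\varepsilon}}{\tau}\Big)\Big\rceil,$$
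$$\delta=\sqrt{\frac WN},\qquad \alpha=\frac{\tau\varepsilon\delta}{1000\sqrt d\,WN\Delta},\qquad B=\frac{d^2}{6L\Theta},\qquad\omega=\frac15\sqrt{\frac{\tau}{dN}}.$$
In particular, $\psi\delta\le1/52$. Define the weights
$$A_0=d/\Delta,\qquad\beta_k=\min\{1,\sqrt{B/A_k}\},\qquad A_{k+1}=(1+\omega\sqrt{\beta_k})A_k .$$

A *comparison* tells whether $f(x)\le f(y)$ for two chosen points. As in [7], the momentum is selected by bisection, here using comparisons only.

**Lemma 2.3.** Given $x,z\in\mathcal X$, one can find with $O(\ell)$ comparisons a point $y=\operatorname{Search}(x,z)$ of $[x,z]$ such that
$$f(y)\le f(x),\qquad\langle\nabla f(y),z-y\rangle\ge-\tau\varepsilon/4 .$$

*Proof.* Let $m=\lceil2\Delta/(\tau\varepsilon)\rceil$ and $p_j=x+\frac jm(z-x)$. If $f(z)\le f(x)$, return $z$. Otherwise, bisection finds $j$ with $f(p_j)\le f(x)<f(p_{j+1})$, and we return $p_j$. Smoothness gives $\langle\nabla f(p_j),z-x\rangle\ge-LD^2/(2m)\ge-\tau\varepsilon/4$. It remains to multiply by $1-j/m$. ∎

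Start from $\theta_0=0$ and $x_0=z(0)$. Write $z_k=z(\theta_k)$ and $S_k=S(\theta_k)$, and draw independent vectors $v_k$ uniformly on $\mathbb S$. The iteration is
$$\begin{cases}
y_k=\operatorname{Search}(x_k,z_k),\\
s_k=-1\ \text{ if }f(y_k)\le f(y_k+\alpha\beta_kS_kv_k),\quad s_k=+1\text{ otherwise},\\
\theta_{k+1}=\theta_k+\delta s_kS_k^{-1}v_k,\\
x_{k+1}=y_k+\beta_k(z_{k+1}-z_k).
\end{cases}\tag{2.2}$$
The output is the best of $y_0,\dots,y_N$.

**Remark 2.4 (Origin of the ingredients).** Without $h$, the conjugate of $\Phi$ is the entropic barrier [12]. Sampling in the local metric of a barrier goes back to [13]. The last line of (2.2) and its feasibility argument follow accelerated coordinate descent [14]. Traces of Hessians govern unconstrained zeroth-order methods in [15], and regularizers serve as log-concave priors in [16]. We choose the prior $e^{-d\,h}$ because it adds only $d$ to a potential that is already of order $d\ell$, while it reduces the relevant trace of the covariance to $\Theta/d$.

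### 2.2. Analysis Tool: Local geometry

The first lemma is proved in Appendix A.1.

**Lemma 2.5.** Fix $\theta$, and write $z=z(\theta)$ and $S=S(\theta)$.

1. If $|u|\le1/3$, then $z+Su\in\mathcal X$.
2. If $H$ is admissible, then $\operatorname{tr}(HS^2)\le\Theta/d$.
3. If $|u|\le\delta$, then $\Phi(\theta+S^{-1}u)\le\Phi(\theta)+\langle S^{-1}u,z\rangle+|u|^2$.
4. Define $R$ by $z(\theta+S^{-1}u)=z+S(u+R(u))$. Then $|R(u)|\le3\psi|u|^2$ for $|u|\le\delta$. Moreover, for $v$ uniform on $\mathbb S$,
$$\mathbb E|R(\delta v)|^2\le81\psi^2\delta^4/d .$$

All queries are feasible. Indeed, suppose that $x_k$ lies in $\beta_kz_k+(1-\beta_k)\mathcal X$, as it does for $k=0$. This convex set contains $z_k$, so it contains $y_k$. Hence $x_{k+1}\in\beta_kz_{k+1}+(1-\beta_k)\mathcal X$. Since $\beta_{k+1}\le\beta_k$, induction and item 1 give
$$y_k+\beta_kS_ku\in\mathcal X\qquad\text{for all }k\text{ and all }|u|\le1/3.\tag{2.3}$$

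A step of the method may be long in the norm $\|\cdot\|$. The next lemma shows that its expected second-order cost depends only on the trace constant.

**Lemma 2.6.** Under Assumption 2.1, let $s_k\in\{\pm1\}$ be any measurable function of $v_k$ and the past. Then, with $\mathbb E_k$ denoting expectation over $v_k$,
$$\mathbb E_k\big[f(x_{k+1})-f(y_k)-\langle\nabla f(y_k),x_{k+1}-y_k\rangle\big]\le3\beta_k^2L\Theta\delta^2/d^2 .$$

*Proof.* Drop the index $k$. For $|u|\le1/3$, put
$$b(u)=F(y+\beta Su)-F(y)-\beta\langle\nabla F(y),Su\rangle .$$
Since $F-f$ is convex, the expression in brackets is at most $b(s\delta v+R(s\delta v))$.

The function $b$ is convex and nonnegative, with $b(0)=0$ and $\nabla b(0)=0$. Its gradient is Lipschitz. The matrix $\nabla^2F/L$ is admissible almost everywhere, so Lemma 2.5(2) gives
$$\operatorname{tr}\nabla^2b\le\Lambda:=\beta^2L\Theta/d .$$
Consequently $b(u)\le\Lambda|u|^2/2$. By the divergence theorem, $\frac{\mathrm d}{\mathrm dt}\mathbb E\,b(tv)$ equals $t/d$ times the average of $\operatorname{tr}\nabla^2b$ over the ball of radius $t$. Hence $\mathbb E\,b(tv)\le\Lambda t^2/(2d)$.

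By convexity and nonnegativity,
$$b\big(s\delta v+R(s\delta v)\big)\le\tfrac12b(2\delta v)+\tfrac12b(-2\delta v)+\tfrac12b\big(2R(s\delta v)\big).$$
All arguments lie in the ball of radius $1/3$. Summing Lemma 2.5(4) over both signs gives
$$\mathbb E|R(s\delta v)|^2\le162\psi^2\delta^4/d.\tag{2.4}$$
The expectation is therefore at most $(2+162\psi^2\delta^2)\Lambda\delta^2/d\le3\Lambda\delta^2/d$. ∎

## 3. Convergence results

**Theorem 3.1.** Suppose that Assumptions 1.1 and 2.1 hold, and that $h$ has trace constant $\Theta$. With probability at least $3/4$, method (2.2) returns an $\varepsilon$-optimal point. It uses at most
$$\frac C\tau\Big(d\ell^3+\ell^{3/2}\sqrt{\frac{dL\Theta}\varepsilon}\Big)\tag{3.1}$$
comparisons, all between points of $\mathcal X$. If function values are available, the same bound holds for the number of evaluations with $\Delta=\varepsilon+5LD^2$, whatever the range of $f$.

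*Sketch of Proof.* The Lyapunov function is $A_k(f(y_k)-f^*)$ plus a mirror potential. The first part decreases in proportion to the local gradient norm, and the second in inverse proportion to it. Their combined decrease pays for the growth of $A_k$. The full proof is in Section 4.1.

To apply the theorem, we need prox-functions with a small trace constant. A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For its unit ball $\mathcal B$, set
$$\rho_1=\max_{y\in\mathcal B}\|y\|_1,\qquad\rho_2=\max_{y\in\mathcal B}|y|,\qquad\kappa=\rho_1^2/\rho_2^2\in[1,n].$$
We consider two cases.

- In the *vector case*, $d=n$ and $\mathcal X=\mathcal B$.
- In the *matrix case*, $d=n^2$. The norm of an $n\times n$ matrix is the symmetric norm of its singular values, and $\mathcal X$ is the unit ball.

**Proposition 3.2.** There is a prox-function with trace constant

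1. $\Theta=14\kappa\log(2n+1)$ in the vector case;
2. $\Theta=28n\kappa\log(2n+1)$ in the matrix case;
3. $\Theta=D^2\log M$, for any norm, if $\mathcal X$ is a polytope with $M$ vertices.

The proof is in Appendix A.2.

In the vector and matrix cases, let $\mathcal N(\varepsilon)$ be the minimax number of evaluations. This is the smallest budget with which a randomized algorithm finds an $\varepsilon$-optimal point of $\mathcal X$, with probability at least $2/3$, for every convex $L$-smooth function.

**Theorem 3.3.** Let $n\ge C$ and $K=L/\varepsilon\ge1$, and set
$$Q=d\,\min\Big\{d,\ 1+\sqrt{\kappa K/n}\Big\}.$$
In the vector case,
$$\frac{c\,Q}{\log d}\le\mathcal N(\varepsilon)\le C\,Q\log^3(dK).$$
In the matrix case, the upper bound holds for all $K\ge1$, and the lower bound holds when $K\ge Cn/\kappa$.

Thus the complexity is the Euclidean one with $K$ replaced by $\kappa K/n$. For the $p$-norm, $\kappa=n^{\min\{1,\,2-2/p\}}$. Table 1 lists examples.

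| Domain and smoothness norm | Finite-difference acceleration | Theorem 3.1 |
|---|---|---|
| $\ell_1$ ball | $d\sqrt K$ | $d+\sqrt{dK}$ |
| $\ell_p$ ball, $1<p<2$ | $d\sqrt K$ | $d+d^{3/2-1/p}\sqrt K$ |
| Schatten-$p$ ball, $1\le p<2$ | $n^2\sqrt K$ | $n^2+n^{5/2-1/p}\sqrt K$ |
| $M$ vertices, any norm, $D=1$ | $d\sqrt{K\log M}$ | $d+\sqrt{dK\log M}$ |

*Table 1. Numbers of evaluations for convex functions. Logarithms of $d$ and $K$, and the cap $d^2$, are omitted.*

The last row includes the simplex. As a bound over all polytopes, it is sharp up to logarithms until it reaches $d^2$. To see this, apply Theorem 3.3 to the convex hull of the vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries. This ball has $\kappa=s$ and $\log M\le s\log(2d)$.

**Comparison with Gbaguidi and Hermant [6].** For exact values and $\|x^*-x_0\|_1\le1$, their bound is $\widetilde O(\tau^{-1}\sqrt{dL_2/\varepsilon})$, where $L_2$ is the Euclidean smoothness constant. Theorem 3.1 allows constraints and replaces $L_2$ by the $\ell_1$ constant of Assumption 2.1. That constant is never larger, and can be $d$ times smaller. The price is an additive term $\widetilde O(d/\tau)$, which Theorem 3.3 shows to be necessary under constraints when $\tau=1$.

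Their method handles stochastic evaluations and has cheap iterations. Ours requires exact comparisons and the first two moments of $\mu_\theta$. We claim no bound on its arithmetic cost, and no optimality in $\tau$.

## 4. Proofs of Convergence and Optimality

### 4.1. Proof of Theorem 3.1

**Growth of the weights.** Consider the increasing function $\Gamma(A)=\log A+4(A/B)^{1/4}$. Since $\log(A_{k+1}/A_k)\ge\omega\sqrt{\beta_k}/2$ and $e^t-1\ge t$,
$$\Gamma(A_{k+1})-\Gamma(A_k)\ge\frac{\omega\sqrt{\beta_k}}2\Big(1+(A_k/B)^{1/4}\Big)\ge\frac\omega2 .$$
The choice of $N$ and the inequality $\log(18\ell\Delta/\varepsilon)\le2\ell$ give
$$\frac{N\omega}2=\frac1{10}\sqrt{\frac{\tau N}d}\ge2\ell+4\Big(\frac{108\ell L\Theta}{d\varepsilon}\Big)^{1/4}\ge\Gamma(18W/\varepsilon)-\Gamma(A_0).$$
Therefore
$$A_N\ge18W/\varepsilon.\tag{4.1}$$

**Lyapunov function.** Let $\eta=\tau\varepsilon/(4\Delta)$ and $\bar x=(1-\eta)x^*+\eta\,\mathbb EU$. The subset $(1-\eta)x^*+\eta\mathcal X$ of $\mathcal X$ has relative volume $\eta^d$. Using $h\le1$ and Jensen's inequality on this subset, we get
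$$V(\theta):=\Phi(\theta)-\langle\theta,\bar x\rangle+d+d\log(1/\eta)\ge0\qquad\text{for all }\theta .$$
Set
$$\varepsilon_k=f(y_k)-f^*,\qquad\mathcal E_k=A_k\varepsilon_k+V(\theta_k).$$
Since $\Phi(0)\le0$, we have $\mathcal E_0\le2d+d\log(1/\eta)\le W$.

Write $g_k=\nabla f(y_k)$ and $\gamma_k=S_kg_k$. We first analyze the *ideal run*, in which $s_k=-\operatorname{sign}\langle\gamma_k,v_k\rangle$, with $\operatorname{sign}0=1$. Let $T$ be the first index at which $\varepsilon_k\le\varepsilon$ or $\mathcal E_k>18W$. By (4.1), $T\le N$.

**Mirror step.** Fix $k<T$. The mean value theorem and smoothness give
$$\langle g_k,\bar x-x^*\rangle\le\eta\big(f(\mathbb EU)-f^*+LD^2\big)\le\tau\varepsilon/4 .$$
Together with Lemma 2.3 and Assumption 1.1, this yields
$$\langle g_k,z_k-\bar x\rangle\ge\tau\varepsilon_k-\tau\varepsilon/2\ge\tau\varepsilon_k/2.\tag{4.2}$$
In particular, $\gamma_k\ne0$. By rotational symmetry,
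$$\mathbb E_k[s_kv_k]=-c_d\frac{\gamma_k}{|\gamma_k|},\qquad c_d=\mathbb E|\langle e_1,v_k\rangle|\ge\sqrt{\frac2{\pi d}}\ge\frac3{4\sqrt d}.$$
Lemma 2.5(3) and (4.2) then imply
$$\mathbb E_kV(\theta_{k+1})\le V(\theta_k)-\frac{3\delta\tau\varepsilon_k}{8\sqrt d\,|\gamma_k|}+\delta^2.\tag{4.3}$$

**Descent step.** By (2.4) and $\psi\delta\le1/52$,
$$\mathbb E_k\langle g_k,z_{k+1}-z_k\rangle\le-c_d\delta|\gamma_k|+\frac{13\psi\delta^2|\gamma_k|}{\sqrt d}\le-\frac{\delta|\gamma_k|}{2\sqrt d}.$$
Since $f(y_{k+1})\le f(x_{k+1})$, Lemma 2.6 gives
$$\mathbb E_k\varepsilon_{k+1}\le\varepsilon_k-\frac{\beta_k\delta|\gamma_k|}{2\sqrt d}+\frac{3\beta_k^2L\Theta\delta^2}{d^2}.\tag{4.4}$$

**Combining the steps.** Multiply (4.4) by $A_{k+1}$ and add (4.3). Using $A_k\le A_{k+1}\le2A_k$ and $A_k\beta_k^2\le B$, we obtain
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k+2\delta^2+\omega\sqrt{\beta_k}\,A_k\varepsilon_k-\frac\delta{\sqrt d}\Big(\frac{A_k\beta_k|\gamma_k|}2+\frac{3\tau\varepsilon_k}{8|\gamma_k|}\Big).$$
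We have $A_k\varepsilon_k\le18W$ and $\delta^2=W/N$. By the arithmetic–geometric mean inequality, the subtracted term is at least
$$\delta\sqrt{\frac{3\tau\beta_kA_k\varepsilon_k}{4d}}\ \ge\ A_k\varepsilon_k\sqrt{\frac{\tau\beta_k}{24dN}}\ \ge\ \omega\sqrt{\beta_k}\,A_k\varepsilon_k .$$
Thus $\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k+2\delta^2$ for $k<T$. Optional stopping gives $\mathbb E\,\mathcal E_T\le3W$. By Markov's inequality, $\varepsilon_T\le\varepsilon$ with probability at least $5/6$.

**From ideal signs to comparisons.** Lemma 2.5(1) gives $\|S_kv_k\|\le3D/2$. By smoothness, the comparison in (2.2) returns the ideal sign whenever
$$|\langle\gamma_k,v_k\rangle|>2\alpha\Delta.\tag{4.5}$$

We now bound $|\gamma_k|$ from below for $k<T$. Apply Lemma 2.5(3) with $u$ of length $\delta$, directed opposite to $S_k^{-1}(z_k-\bar x)$. Since $V\ge0$,
$$\delta\,|S_k^{-1}(z_k-\bar x)|\le V(\theta_k)+\delta^2\le19W .$$
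With (4.2), this gives $|\gamma_k|\ge\tau\varepsilon\delta/(38W)$.

On the sphere, $\mathbb P(|\langle e_1,v_k\rangle|\le t)\le t\sqrt d$. The probability that (4.5) fails for some $k<T$ is therefore at most
$$\frac{76N\sqrt d\,\alpha\Delta W}{\tau\varepsilon\delta}<\frac1{12}.$$
Outside this event, the actual and ideal runs agree up to $y_T$. The method succeeds with probability at least $5/6-1/12=3/4$. It uses $O(N\ell)$ comparisons, which gives (3.1) because $\psi^2\le C\ell$.

**Removing the range of $f$.** Finite differences at an interior point give, with $d+1$ evaluations, a vector $\hat g$ within dual distance $LD$ of the gradient there. Then $\|\hat g-\nabla f\|_*\le2LD$ on $\mathcal X$. Hence the convex body
$$\mathcal X'=\Big\{y\in\mathcal X:\ \langle\hat g,y\rangle\le\min_{x\in\mathcal X}\langle\hat g,x\rangle+2LD^2\Big\}$$
contains $x^*$, and $f$ varies by at most $4LD^2$ on it. The restriction of $h$ still has trace constant $\Theta$. It remains to run the method on $\mathcal X'$. ∎

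### 4.2. Proof of Theorem 3.3

**Upper bound.** In both cases, Proposition 3.2 gives
$$\sqrt{d\Theta}\le Cd\sqrt{\kappa\log(2n+1)/n}.$$
Theorem 3.1 with $D=2$ and $\tau=1$ therefore gives $Cd(1+\sqrt{\kappa K/n})\log^3(dK)$.

Protasov's method [3] minimizes a continuous convex function on a known convex body, to relative error $\nu\le1/2$, with $O(d^2\log(d+1)\log(1/\nu))$ evaluations. Applied on $\mathcal X'$ with $\nu=1/(16K)$, it gives the cap $Cd^2\log^2(dK)$.

**Lower bound for $K\ge Cn/\kappa$.** We use [2, Theorem 2.1]. Consider convex functions on $\mathbb R^m$ that are $L$-smooth in the Euclidean norm and have a minimizer of norm at most $r$. If $\varepsilon\le Lr^2/32$, every randomized algorithm that succeeds on this class with probability $2/3$ needs at least
$$\frac m{4096}\min\Big\{m,\sqrt{Lr^2/\varepsilon}\Big\}\tag{4.6}$$
exact values. We transfer this bound by a projection, as in [2, Theorem 3.1].

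Averaging the permutations of a nonnegative maximizer of $\|\cdot\|_1$ on $\mathcal B$ shows that $\mathcal B\supset[-\rho_1/n,\rho_1/n]^n$. Hence the support function of $\mathcal X$ is at least $(\rho_1/n)\|\cdot\|_1$. In the matrix case, $\|\cdot\|_1$ here denotes the nuclear norm.

In both cases, the Dvoretzky–Milman theorem [17] provides a subspace $E$ of dimension $m\ge cd$ on which $\|y\|_1\ge c\sqrt n\,|y|$. Let $P$ be the orthogonal projection onto $E$, divided by $\rho_2$. Then $|Px|\le\|x\|$. Comparing support functions shows that $P\mathcal X$ contains the Euclidean ball of $E$ with radius $r=c\sqrt{\kappa/n}$.

For $\phi$ in the class above, $f=\phi\circ P$ is convex and $L$-smooth for $\|\cdot\|$, and $\min_{\mathcal X}f=\min\phi$. One value of $\phi$ gives one value of $f$. Thus (4.6) yields $\mathcal N(\varepsilon)\ge cQ$.

**Lower bound for $K<Cn/\kappa$, vector case.** Here $Q\le Cd$, so it suffices to show that linear functions require $cd/\log d$ evaluations. Rescale so that $\|e_1\|=1$.

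Let $Z$ be standard Gaussian, $J$ a uniform index and $\sigma$ a uniform sign, all independent. Put
$$\lambda=1+2\sqrt{2\log(100d)},\qquad G=Z+\lambda\sigma e_J,\qquad f(x)=-4d\varepsilon\langle G,x\rangle .$$
With probability at least $0.99$, we have $\sigma G_J\ge1+\max_{i\ne J}|G_i|$. On this event, every $\varepsilon$-optimal point $x$ satisfies $\sigma x_J>0$. Indeed, suppose that $\sigma x_J\le0$, and let $t=\|x\|_\infty$.

- If $t\ge1/(2d)$, swap a largest coordinate of $x$ into position $J$, and give the affected coordinates the signs of $G$. This increases $\langle G,x\rangle$ by at least $t$.
- If $t<1/(2d)$, replacing $x$ by $\sigma e_J$ increases $\langle G,x\rangle$ by at least $1/2$.

In both cases, $f$ decreases by at least $2\varepsilon$.

Fix the random seed of an algorithm with $q\le d$ queries. By Gram–Schmidt, we may assume that it observes $\langle G,u_t\rangle$ for adaptively chosen orthonormal vectors $u_1,\dots,u_q$. Let $\mathbb P_0$ be the law of the transcript when $G=Z$, and $\mathbb P_{j,\sigma}$ its law given $J=j$ and $\sigma$. The successive answers are conditionally Gaussian with unit variance. The chain rule gives
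$$\frac1d\sum_j\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_{j,\sigma})=\frac{\lambda^2}{2d}\sum_j\mathbb E_0\sum_{t\le q}\langle u_t,e_j\rangle^2=\frac{\lambda^2q}{2d}.$$
Under $\mathbb P_0$, the output $\tilde x$ is independent of $(J,\sigma)$. Pinsker's inequality therefore gives
$$\mathbb P(\sigma\tilde x_J>0)\le\frac12+\sqrt{\frac{\lambda^2q}{4d}} .$$
Success with probability $2/3$ forces $q\ge cd/\log d$. ∎

## Appendix A. Technical lemmas

### A.1. Local geometry: Proof of Lemma 2.5

Let $X=S^{-1}(Y-z)$ with $Y\sim\mu_\theta$. Then $X$ is centered and log-concave, with identity covariance.

*Item 1.* If the claim fails, separation gives a unit vector $e$ with $\langle e,X\rangle\le1/3$ almost surely. A centered log-concave variable with unit variance has density at most $1$, and is nonnegative with probability at least $\exp(-1)$ [18]. This is a contradiction, since $1/3<\exp(-1)$.

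*Item 2.* The Brascamp–Lieb inequality [19] states that a law with density proportional to $e^{-\phi}$ on an open convex set, with $\nabla^2\phi\succ0$, has covariance at most $\mathbb E[(\nabla^2\phi)^{-1}]$. Hence $S^2\preceq d^{-1}\mathbb E[\nabla^2h(Y)^{-1}]$. Take the trace against $H\succeq0$.

*Item 3.* Let $\Sigma_u$ be the covariance of $X$ after tilting by $e^{\langle u,X\rangle}$, and let $X_u$ be the tilted vector minus its mean. We use the standard third-moment consequence of (2.1), also used for the entropic barrier in [20]. For a unit vector $e$ and a symmetric matrix $M$,
$$\operatorname{tr}(M\,\partial_e\Sigma_u)=\operatorname{Cov}\big(\langle e,X_u\rangle,\langle MX_u,X_u\rangle\big)\le2\psi\|\Sigma_u\|_{\rm op}^{3/2}\|M\|_{\rm HS}.$$
While $\|\Sigma_u\|_{\rm op}\le2$, this gives $\|\partial_e\Sigma_u\|_{\rm HS}\le6\psi$. Since $\Sigma_0=I$ and $6\psi\delta<1$, integration along rays shows that, for $|u|\le\delta$,
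$$\|\Sigma_u\|_{\rm op}\le2,\qquad\|\partial_e\Sigma_u\|_{\rm HS}\le6\psi,\qquad\|\Sigma_u-I\|_{\rm HS}\le6\psi|u|.\tag{A.1}$$
The Hessian of $u\mapsto\Phi(\theta+S^{-1}u)$ is $\Sigma_u$, so Taylor's formula proves item 3.

*Item 4.* We have $R(0)=0$, and the Jacobian of $R$ is $\Sigma_u-I$. Thus $|R(u)|\le3\psi|u|^2$. The Poincaré inequality on $\mathbb S$, applied to each component, gives
$$\mathbb E|R(\delta v)-\mathbb ER(\delta v)|^2\le\frac{\delta^2}{d-1}\,\mathbb E\|\Sigma_{\delta v}-I\|_{\rm HS}^2\le\frac{72\psi^2\delta^4}d .$$
The componentwise Laplacian of $R$ is $\nabla\operatorname{tr}\Sigma_u$. By (A.1), its length is at most $6\psi\sqrt d$. The spherical-mean formula used in Lemma 2.6 then gives
$$|\mathbb ER(\delta v)|\le\frac{\delta^2}{2d}\cdot6\psi\sqrt d=\frac{3\psi\delta^2}{\sqrt d}.$$
Adding the variance and the squared mean proves item 4. ∎

### A.2. Trace constants: Proof of Proposition 3.2

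We combine a quadratic with the hyperbolic entropy of [21]. With $b=\rho_1/n$, set
$$\phi(t)=\frac{t^2}{2\rho_2^2}+\frac{t\operatorname{arsinh}(t/b)-\sqrt{t^2+b^2}+b}{2\rho_1\log(2n+1)} .$$
This function is smooth, even and nonnegative. Its second derivative
$$\phi''(t)=\frac1{\rho_2^2}+\frac1{2\rho_1\log(2n+1)\sqrt{t^2+b^2}}$$
decreases with $|t|$.

Let $x\in\mathcal B$. Since $\operatorname{arsinh}n\le\log(2n+1)$, we have $\sum_i\phi(x_i)\le1$. The numbers $c_i=1/\phi''(x_i)$ satisfy
$$c_i\le\rho_2^2,\qquad\sum_ic_i\le4\rho_1^2\log(2n+1).\tag{A.2}$$

**Lemma A.1.** Suppose that $a_i\ge0$ and $\sum_ia_iy_i^2\le1$ for all $y\in\mathcal B$. Then any nonnegative numbers $c_i$ satisfying (A.2) obey
$$\sum_ia_ic_i\le14\kappa\log(2n+1).$$

*Proof.* Order the $a_i$ decreasingly. Choose $y\in\mathcal B$ nonnegative and nonincreasing with $|y|=\rho_2$, and let $s=\min\{n,\lceil2\kappa\rceil\}\le3\kappa$. If $s<n$, then $\sum_{i>s}y_i^2\le\rho_1^2/s\le\rho_2^2/2$. In all cases, $\sum_{i\le s}y_i^2\ge\rho_2^2/2$. Chebyshev's sum inequality gives
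$$1\ge\sum_{i\le s}a_iy_i^2\ge\frac{\rho_2^2}{2s}\sum_{i\le s}a_i .$$
In particular, $a_i\le2/\rho_2^2$ for $i>s$. Splitting the sum at $s$ and using (A.2), we get $\sum_ia_ic_i\le2s+8\kappa\log(2n+1)$. ∎

**Vector case.** Take $h(x)=\sum_i\phi(x_i)$, so that $\nabla^2h(x)^{-1}=\operatorname{diag}(c_i)$. Let $H$ be admissible. Averaging $\langle Hy,y\rangle\le1$ over sign changes of $y\in\mathcal B$ gives $\sum_iH_{ii}y_i^2\le1$. Apply Lemma A.1 with $a_i=H_{ii}$.

**Matrix case.** Let $X=\sum_i\sigma_ip_iq_i^\top$ be a singular value decomposition. Put $c_i=1/\phi''(\sigma_i)$ and
$$h(X)=\sum_i\phi(\sigma_i)=\tfrac12\operatorname{tr}\phi(\widehat X),\qquad\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
The eigenvalues of $\widehat X$ are $\pm\sigma_i$, with eigenvectors $(p_i,\pm q_i)/\sqrt2$. Write a direction as $Y=\sum_{i,j}Y_{ij}E_{ij}$, where $E_{ij}=p_iq_j^\top$.

By the Daleckii–Krein formula [22], the second derivative of $\operatorname{tr}\phi(\widehat X)$ along $Y$ is a weighted sum of the squared entries of $\widehat Y$ in this eigenbasis. Each weight is the divided difference of $\phi'$ at the two corresponding eigenvalues.

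The four entries associated with $(i,j)$ are $(\pm Y_{ij}\pm Y_{ji})/2$, and their squares sum to $Y_{ij}^2+Y_{ji}^2$. Their weights are at least $\phi''(\max\{\sigma_i,\sigma_j\})\ge1/(c_i+c_j)$. Therefore
$$\nabla^2h(X)[Y,Y]\ge\sum_{i,j}\frac{Y_{ij}^2}{c_i+c_j}.$$
For admissible $H$, with $w_{ij}=\langle HE_{ij},E_{ij}\rangle$, it follows that
$$\operatorname{tr}\big(H\nabla^2h(X)^{-1}\big)\le\sum_{i,j}w_{ij}(c_i+c_j).$$

For $y\in\mathcal B$, the matrix $\sum_i\pm y_iE_{i,\pi(i)}$ lies in $\mathcal X$ for all signs and all permutations $\pi$. Averaging over them shows that $a_i=\frac1n\sum_jw_{ij}$ satisfies the hypothesis of Lemma A.1. The same holds for the column averages. The trace is therefore at most $28n\kappa\log(2n+1)$.

**Polytopes.** Let $p_1,\dots,p_M$ be the vertices, and let $\Psi(\theta)=\log\sum_je^{\langle\theta,p_j\rangle}$. Its conjugate $\Psi^*(y)$ is minus the largest entropy of a law on the vertices with mean $y$. Hence $h=1+\Psi^*/\log M$ takes values in $[0,1]$.

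On $\operatorname{int}\mathcal X$, the function $\Psi^*$ is smooth, and $\nabla^2\Psi^*(y)^{-1}$ is the covariance of a random vertex $p$ with mean $y$. For admissible $H$,
$$\operatorname{tr}\big(H\nabla^2h(y)^{-1}\big)=\log M\cdot\mathbb E\langle H(p-y),p-y\rangle\le D^2\log M .\qquad∎$$

## References

[1] Y. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math., 17 (2017).

[2] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345, 2026.

[3] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, 59 (1996).

[4] P. Richtárik and A. Mahran, *Near-optimal smooth convex optimization with a comparison oracle*, arXiv:2611.29533, 2026.

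[5] E. Gorbunov, P. Dvurechensky and A. Gasnikov, *An accelerated method for derivative-free smooth stochastic convex optimization*, SIAM J. Optim., 32 (2022).

[6] E. Gbaguidi and J. Hermant, *Accelerated stochastic zeroth-order quasar-convex optimization*, arXiv:2607.19965, 2026.

[7] O. Hinder, A. Sidford and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, COLT, 2020.

[8] D. Martínez-Rubio, *Smooth quasar-convex optimization with constraints*, arXiv:2510.01943, 2025.

[9] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005).

[10] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015).

[11] B. Klartag, *Logarithmic bounds for isoperimetry and slices of convex sets*, Ars Inven. Anal., 2023.

[12] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, COLT, 2015.

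[13] J. Abernethy, E. Hazan and A. Rakhlin, *Competing in the dark: an efficient algorithm for bandit linear optimization*, COLT, 2008.

[14] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim., 25 (2015).

[15] P. Yue, L. Yang, C. Fang and Z. Lin, *Zeroth-order optimization with weak dimension dependency*, COLT, 2023.

[16] S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian, *Private convex optimization in general norms*, SODA, 2023.

[17] T. Figiel, J. Lindenstrauss and V. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977).

[18] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[19] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976).

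[20] A. Laddha, Y. T. Lee and S. Vempala, *Strong self-concordance and sampling*, STOC, 2020.

[21] U. Ghai, E. Hazan and Y. Singer, *Exponentiated gradient meets gradient descent*, ALT, 2020.

[22] R. Bhatia, *Matrix Analysis*, Springer, 1997, Chapter V.
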